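# THE SIZE OF LOCAL POSITIVE BASES AFTER THE BEST PERTURBATION OF LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Yu and Li [1] gave a direct search method for the problem

$$\min\{f(x)\mid x\in X\},\qquad X=\{x\in R^n\mid (a^i)^Tx\ge\alpha_i,\ i\in I_m\},\quad I_m=\{1,\dots,m\}.$$

At step size $\delta$ it tries the vectors of a positive basis of the cone defined by the constraints with slack at most $\delta$. For bounded nondegenerate $X$, their Lemmas 2 and 5 show that these constraints are linearly independent when $\delta$ is below some radius $\delta_0>0$, and that $n+1$ vectors then suffice. Their closing remark raises the degenerate case. Later methods [2–5] cover that case by using generators of the whole cone, which may be exponentially many.

The classical way to remove degeneracy is to perturb the data [6]. A random perturbation even gives a typical vertex inverse-polynomial slacks [7]. However, the method of [1] needs a bound at every feasible point. We ask how far Lemmas 2 and 5 of [1] extend to arbitrary polytopes when the *best* perturbation of size $\eta$ is chosen. For unit normals we prove the following.

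1. Let only the right-hand sides move, and let $n\ge3$, $m\ge6n$. In the worst case the best ratio $\delta_0/\eta$ is $(n/m)^{\lfloor(n-1)/2\rfloor}$, up to a factor $(\log m)^{O(n)}$ (Theorem 1).
2. In the same setting, put $Q=n\log(m/n)/\log(\eta/\delta)$. For $10\le Q\le n/4$, the worst-case size of a smallest local positive basis after the best perturbation is $(n/Q)^{\Theta(Q)}$ (Theorem 2).
3. There are polytopes with at most $3n$ constraints for which every perturbation of *all* coefficients, of size at most $n^{-4}$, leaves a local cone needing $2^{n^{1-o(1)}}$ vectors at every inverse-polynomial step size $\delta\le1/2$. There are also such polytopes for which every such perturbation leaves $\delta_0\le n^{-\Omega(\log n)}$ (Theorem 3).

We know of no earlier bounds on these quantities that hold against every perturbation. Our choice of a good perturbation uses $\varepsilon$-nets [8], the sampling argument of Clarkson and Shor [9], and the local lemma, which was applied to the perturbation of Delaunay triangulations in [10]. The repeated halving in § 4 follows the idea of the differencing method [11] and is related to the recursion in [12].

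## § 1. The Radius of Nondegeneracy and the Size of a Positive Basis

For a system $(A,\alpha)$ with feasible set $X$, write $s_i(x)=(a^i)^Tx-\alpha_i$ and

$$I(x,\delta)=\{i\mid s_i(x)\le\delta\},\qquad C(I)=\{z\mid (a^i)^Tz\ge0,\ i\in I\}.$$

Norms without a subscript are Euclidean, and logarithms without a subscript are natural. Let $\nu(C)$ be the least number of vectors that positively span a cone $C$. A smallest such set is a positive basis in the sense of [1].

**Definition 1.** *The radius of nondegeneracy and the local basis size are*

$$\delta_0(A,\alpha)=\inf\{\delta\ge0\mid (a^i)_{i\in I(x,\delta)}\text{ is linearly dependent for some }x\in X\},$$

$$N(A,\alpha;\delta)=\max_{x\in X}\nu\big(C(I(x,\delta))\big).$$

**Definition 2.** *A triple $(A,\alpha,\eta)$ with $\eta>0$ is admissible if all $\|a^i\|=1$ and $X$ is bounded and contains a ball of radius $2\eta$. A shift is a vector $\alpha'$ with all $|\alpha_i'-\alpha_i|\le\eta$. It is inward if $\alpha'\ge\alpha$. A full perturbation is a system $(A',\alpha')$ in which $\alpha'$ is a shift and all $\|a'^i-a^i\|\le\eta$.*

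An inward shift creates no new feasible points. Our positive results use only inward shifts, while our examples resist all shifts. Redundant constraints far from $X$ change nothing, so we need not distinguish between $m$ constraints and at most $m$.

**Lemma 1.** (i) *If $q\ge1$ and $|I|-\operatorname{rank}(a^i)_{i\in I}<q$, then $\nu(C(I))\le\binom{n+q-1}{q}+n+1$.*

(ii) *If $F$ is a face of a polyhedral cone $C$, then $\nu(C)\ge\nu(F)$.*

(iii) *Suppose that each of the linear forms $\Phi_1,\dots,\Phi_M$ takes a negative value on $C$, and that $\Phi_j+\Phi_k\ge0$ on $C$ whenever $j\ne k$. Then $\nu(C)\ge M$.*

*Proof.* (i) Let $r$ be the rank. The cone is the sum of a subspace, which needs at most $n+1$ vectors, and a pointed cone in a space of dimension $r$. Each extreme ray of the latter is determined by $r-1$ of the at most $r+q-1$ constraints.

(ii) A positive combination that lies in $F$ uses only vectors of $F$.

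(iii) Each form is negative at some vector of a spanning set, and no vector serves two forms. Q.E.D.

We use three standard facts.

**(F1)** For $H\ge r\ge1$ affine functions $\ell_i$ on $R^r$, there are at most $\sum_{j\le r}\binom Hj\le(eH/r)^r$ different sets $\{i\mid\ell_i(x)<0\}$ [13, Ch. 6].

**(F2)** A full-dimensional polyhedron in $R^d$, $d\ge2$, defined by at most $m$ inequalities has at most $2\binom m{\lfloor d/2\rfloor}$ vertices. This follows from McMullen's upper bound theorem [13, Ch. 5] after adding one bounding inequality.

**(F3)** Suppose that each of finitely many events has probability at most $p$, and is mutually independent of all the events apart from at most $\Gamma$ of them, itself included. If $ep\Gamma\le1$, then with positive probability none occurs [14, Ch. 5].

## § 2. The Choice of a Good Shift

In §§ 2 and 3 we assume $n\ge3$ and $m\ge6n$, and put $\kappa=\lfloor(n-1)/2\rfloor$. In this section $(A,\alpha,\eta)$ is any admissible triple. We first arrange that few constraints are nearly active at any one point.

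**Lemma 2.** *Let $\sigma>0$, $H=\lfloor\log_2m\rfloor$ and $L=3n(H+1)\log(em/n)$. There are integers $j_i\in[0,H]$ such that the functions $\bar s_i=s_i-7\sigma j_i$ have the following property. If $\bar s_i(x)\ge-2\sigma$ for all $i$, then $\bar s_i(x)<5\sigma$ for at most $L$ indices.*

*Proof.* Put $L_0=3n\log(em/n)$ and $R_0=I_m$. Given $R_j$, consider the sets

$$V_j(x)=\{i\in R_j\mid s_i(x)<7\sigma j+5\sigma\}.$$

By (F1) there are at most $(em/n)^n$ of them. A random subset of $R_j$ of size $\lfloor|R_j|/2\rfloor$ misses a given subset having more than $L_0$ elements with probability at most $(2/3)^{L_0}<(em/n)^{-n}$. So we can choose $R_{j+1}\subset R_j$ of this size that meets every $V_j(x)$ having more than $L_0$ elements. Then $R_{H+1}$ is empty. Let $j_i$ be the largest $j$ with $i\in R_j$.

Suppose all $\bar s_i(x)\ge-2\sigma$. An index in $V_j(x)\cap R_{j+1}$ would have $\bar s_i(x)<-2\sigma$. Hence $|V_j(x)|\le L_0$ for $0\le j\le H$. Every index with $\bar s_i(x)<5\sigma$ belongs to $V_{j_i}(x)$, and the lemma follows. Q.E.D.

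The next lemma is the bound of [9] with explicit constants.

**Lemma 3.** *For $m\ge d\ge2$ affine functions $\ell_i$ on $R^d$ and $L>0$, the number of sets $\{i\mid\ell_i(x)<0\}$ having at most $L$ elements is at most*

$$2\big(2e(1+L/d)\big)^d\binom m{\lfloor d/2\rfloor}.$$

*Proof.* Choose one point for each such set. Add a small positive constant to all the functions, and then perturb them into general position, without changing the sets at these points. The points now lie in different open cells of a simple arrangement.

Each of these cells has a vertex at which at most $L$ functions are negative, and each vertex touches $2^d$ cells. Let $M$ be the number of such vertices. Retain each inequality $\ell_i\ge0$ independently with probability $p=d/(L+d)$. Each of the $M$ vertices is a vertex of the retained polyhedron with probability at least

$$p^d(1-p)^L\ge\big(e(1+L/d)\big)^{-d}.$$

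Taking expectations and applying (F2) gives the required bound on $2^dM$. Q.E.D.

**Lemma 4.** *For an absolute constant $c_0$, there is an inward shift with*

$$\delta_0(A,\alpha')\ge\eta\,(c_0\log m)^{-4n}(n/m)^\kappa.$$

*Proof.* Apply Lemma 2 with $\sigma=\eta/(8\log_2m)$. A *circuit* is a minimal index set whose normals are linearly dependent. It has at most $n+1$ elements. Call a circuit $S$ *relevant* if there is a point $x$ with $\bar s_i(x)\ge0$ for all $i$ and $\bar s_i(x)\le2\sigma$ for $i\in S$.

We count the relevant circuits containing a fixed index $j$. Replace $x$ by $x'=x-\bar s_j(x)a^j$, which lies in the hyperplane $\bar s_j=0$. Since the normals are unit vectors, each $\bar s_i$ changes by at most $2\sigma$. Thus $S$ is contained in $\{i\mid\bar s_i(x')<5\sigma\}$, and this set has at most $L$ elements by Lemma 2.

Apply Lemma 3 inside the hyperplane, and then choose $S\setminus\{j\}$. The number of relevant circuits containing $j$ is at most

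$$\Delta=2\Big(2e\big(1+\tfrac L{n-1}\big)\Big)^{n-1}\binom m\kappa\Big(\frac{eL}n\Big)^n.$$

Put $\delta=\sigma/(2e(n+1)^2\Delta)$ and $\alpha_i'=\alpha_i+7\sigma j_i+\xi_i$, where the $\xi_i$ are independent and uniform on $[0,\sigma]$. This is an inward shift. For each relevant circuit fix a nontrivial relation $\sum_{i\in S}\lambda_ia^i=0$, and consider the event

$$\Big|\sum_{i\in S}\lambda_i\alpha_i'\Big|\le\delta\sum_{i\in S}|\lambda_i|.\tag{1}$$

Condition on all the $\xi_i$ except one with largest $|\lambda_i|$. This shows that (1) has probability at most $2(n+1)\delta/\sigma$. The event shares variables with at most $(n+1)\Delta$ events. By (F3), some choice of the $\xi_i$ avoids all of them.

Suppose that a feasible point $x$ of this shifted system had a circuit $S$ among its constraints with slack at most $\delta$. Since $\delta\le\sigma$, the circuit would be relevant. The shifted slacks satisfy $\sum_S\lambda_is_i'(x)=-\sum_S\lambda_i\alpha_i'$, so (1) would hold. Hence $\delta_0(A,\alpha')\ge\delta$.

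Finally, $L/n=O(\log^2m)$, and $\binom m\kappa\le(4em/n)^\kappa$ because $\kappa\ge n/4$. These estimates give the stated bound. Q.E.D.

Larger step sizes become available if some linear dependence is allowed.

**Lemma 5.** *Let $q\in\{1,\dots,n\}$ and $0<\delta\le\eta(m/n)^{-4n/q}$. There is an inward shift for which, at every feasible point, the size of $I(x,\delta)$ exceeds the rank of its normals by less than $q$.*

*Proof.* Put $K=\lceil\eta/(2\delta)\rceil$. Since $(m/n)^2\ge32$, we have $K\ge(4m/n)^{2n/q}$. Let $\alpha_i'=\alpha_i+2\delta j_i$, where the $j_i$ are independent and uniform on $\{0,\dots,K-1\}$.

Fix a set $S$ of rank $r$ and size $r+q\le2n$. Suppose all its shifted slacks at a point $x$ lie in $[0,\delta]$. Then $(j_i)_{i\in S}$ is determined by which of the functions $s_i-2\delta j$, for $i\in S$ and $0\le j<K$, are negative at $x$. These functions depend on only $r$ linear coordinates. By (F1), the probability that such a point exists is at most

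$$(e|S|K/r)^rK^{-|S|}\le e^{2n}K^{-q}.$$

There are at most $(em/(2n))^{2n}$ sets $S$, and $(e^2m/(2n))^{2n}K^{-q}<1$. So for some shift no such $S$ is contained in any $I(x,\delta)$. A set whose size exceeds its rank by at least $q$ has a subset with excess exactly $q$. This proves the lemma. Q.E.D.

## § 3. The Limits of Shifting the Right-Hand Sides

Put $k=\lceil m/(2n)\rceil\ge3$ and $\eta_0=1/(12k^2)$. Let $P$ be the polygon in the $(u,v)$-plane given by the $2k+2$ inequalities

$$v\le1,\qquad v\ge\frac jk\,u-\frac{j^2}{2k^2}\quad(j=-k,\dots,k).$$

Here and below, each inequality is scaled to have a unit normal before it is perturbed. The polygon contains the disc of radius $1/2$ about $(0,1/2)$. For $u=(u_1,\dots,u_d)$ write

$$\varphi(u)=\sum_{l=1}^dk^{1-l}u_l.$$

The vertices of $P$ will serve as digits in base $k$, and they still do so after a shift.

**Lemma 6.** *Shift $d$ copies of $P$ arbitrarily by at most $\eta_0$. For every $\tau\in[-1,1]$ there are vertices $(u_l,v_l)$, one of each shifted copy, with $|\varphi(u)-\tau|\le k^{-d}$.*

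*Proof.* In one copy, let the $j$-th lower line be raised by $\omega_j$, where $|\omega_j|\le\sqrt2\eta_0$. Lines $j$ and $j+1$ meet at the abscissa

$$\frac{j+1/2}{k}+k(\omega_j-\omega_{j+1}),\qquad -k\le j<k.$$

The last term has absolute value less than $1/(4k)$. These abscissae therefore increase with $j$, as do the slopes, so the intersections are the corners of the upper envelope of the lines. Their heights are at most $1/2+\sqrt2\eta_0<1-\eta_0$. Thus they are vertices of the shifted polygon, and every number in $[-1,1]$ is within $1/k$ of the abscissa of a vertex.

Choose $u_1$ within $1/k$ of $\tau$, and repeat with $k(\tau-u_1)$ and the remaining copies. Q.E.D.

A *spare variable* will mean one that is subject only to the bounds $0$ and $1$.

**Theorem 1.** *Let $n\ge3$, $m\ge6n$ and $\kappa=\lfloor(n-1)/2\rfloor$.*

(i) *Every admissible triple has an inward shift with $\delta_0(A,\alpha')\ge\eta(c_0\log m)^{-4n}(n/m)^\kappa$.*

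(ii) *For every $\eta\in(0,\eta_0]$ there is an admissible triple $(A,\alpha,\eta)$ all of whose shifts satisfy $\delta_0(A,\alpha')\le4\eta(2n/m)^\kappa$.*

*Proof.* Part (i) is Lemma 4. For (ii), take $\kappa$ copies of $P$, a variable $w$ with

$$0\le w\le1,\qquad w\ge4\eta\varphi(u),$$

and one spare variable if $n$ is even. The number of constraints is at most $\kappa(2k+2)+5\le m/2+2n+3\le m$. Before scaling, the last inequality has a normal of length between $1$ and $2$. The polytope contains the ball of radius $1/4$ about the point with $u=0$ and all other coordinates $1/2$. So the triple is admissible.

After a shift, the lower bounds on $w$ read $w\ge\omega$ and $w\ge4\eta\varphi(u)+\omega'$, where $|\omega|\le\eta$ and $|\omega'|\le2\eta$. Apply Lemma 6 with $\tau=(\omega-\omega')/(4\eta)$. Let $w$ be the larger of its two lower bounds, and give any spare variable the value $1/2$.

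This point is feasible. Two constraints of each polygon are tight, and both lower bounds on $w$ have slack at most $4\eta k^{-\kappa}$. These $2\kappa+2$ normals lie in a space of dimension $2\kappa+1$, so they are dependent. Q.E.D.

**Theorem 2.** *Let $n\ge3$, $m\ge6n$, and let $q$ be a positive integer.*

(i) *Let $q\le n$. For every admissible triple and every positive $\delta\le\eta(m/n)^{-4n/q}$, some inward shift satisfies*

$$N(A,\alpha';\delta)\le(11n/q)^q.$$

(ii) *Let $q\le n/36$ and $\eta=\eta_0$. There is an admissible triple all of whose shifts satisfy*

$$N(A,\alpha';\delta)\ge\Big(\frac n{3q}\Big)^q\qquad\text{for}\quad\eta(m/n)^{-n/(10q)}\le\delta\le\tfrac12.$$

*For each shift, one feasible point gives this bound for all these $\delta$.*

*Proof.* Part (i) follows from Lemmas 5 and 1(i), since

$$\binom{n+q-1}q+n+1\le2(2en/q)^q\le(11n/q)^q.$$

For (ii), put $d=\lfloor(n-1)/(3q)\rfloor$, so that $d+1\ge n/(3q)$. Take one variable $t\le1$, together with $q$ blocks and $n-1-3qd$ spare variables. Block $\beta$ consists of $d$ copies of $P$, with abscissae $u^\beta\in R^d$, and a vector $y^\beta\in R^d$ subject to

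$$y^\beta\ge0,\qquad t+\varphi(u^\beta)-\frac1d\sum_{l=1}^dy_l^\beta\ge0.\tag{2}$$

The number of constraints is $qd(2k-3)+q+2n-1\le m/3+2n\le m$. Before scaling, the last normal in (2) has length between $1$ and $2$. The feasible set is bounded. It contains the ball of radius $1/8$ about the point with all $u^\beta=0$, all $y_l^\beta=1/4$ and all other coordinates $1/2$.

Fix a shift. Put $t=0$, and put the $y_l^\beta$ and the spare variables at their shifted lower bounds. The last constraint in (2) becomes $\varphi(u^\beta)\ge\tau_\beta$, where $|\tau_\beta|\le3\eta$. Apply Lemma 6 in each block with target $\tau_\beta+k^{-d}$. We obtain a feasible point $x^*$ at which every constraint in (2) has slack at most

$$2k^{-d}=24\eta k^{2-d}\le\eta k^{6-n/(3q)}\le\eta k^{-n/(6q)}\le\eta(m/n)^{-n/(10q)}.$$

Here we used $k^3\ge24$, $n/q\ge36$ and $k\ge(m/n)^{3/5}$.

For $\delta$ in the stated range, $I(x^*,\delta)$ contains all the constraints (2), two independent constraints of each polygon, and the lower bounds of the spare variables. It does not contain the bound on $t$. Impose equality in the polygon constraints and spare constraints of the local cone. The resulting face is

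$$\Big\{(t,y)\ \Big|\ y^\beta\ge0,\ \ \frac1d\sum_ly_l^\beta\le t,\ \ \beta=1,\dots,q\Big\}.$$

This is the cone over a product of $q$ simplices of dimension $d$, and it has $(d+1)^q$ extreme rays. Lemma 1(ii) completes the proof. Q.E.D.

**Remark.** Statement 2 of the introduction follows by taking $q=\lceil4Q\rceil$ in (i) and $q=\lfloor Q/10\rfloor$ in (ii).

For $m=6n$ we may also choose both the shift and $\delta\le\eta$ so as to minimize $\max\{N,\eta/\delta\}$. Taking $q$ near $\sqrt{n/\log n}$ in both parts shows that the worst-case value of this minimum is $\exp(\Theta(\sqrt{n\log n}))$.

## § 4. The Perturbation of All Coefficients

The examples of § 3 depend on very small coefficients, which a full perturbation could erase. We now build an example that resists full perturbations.

Let $h\ge1$ be an integer, put $b=2^h$, and assume $n\ge4b^3$. Put

$$q=\lfloor n/(4b^3)\rfloor,\qquad\eta=n^{-4},\qquad\mu=n^{-7/2}.$$

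In particular $n\ge32$, $q\le n/32$ and $qb\le n/16$. Let $e_1,\dots,e_b$ be the coordinate vectors of $R^b$.

**Definition 3.** *An arc is a quadruple $g=(p,p',\theta,\pm)$, where $p\ne p'$ are nodes in $\{1,\dots,b\}$ and $\theta\in\{j/b\mid j=-b,\dots,b\}$. It leads from its tail $p$ to $p'$, and its column is $G_g=\pm(e_p+\theta e_{p'})$. Reversing the sign gives the opposite arc $\bar g$. A forest is a set of arcs with distinct tails and no directed cycle. Its roots are the nodes that are not tails.*

There are $4b^3-2b^2-2b$ arcs. Take a variable $x_{\beta,g}$ for each block $\beta=1,\dots,q$ and each arc $g$. Add variables $t_1,\dots,t_b$, and enough spare variables to reach dimension $n$. Confine every variable to $[0,1]$, and impose the *node constraints*

$$t_p+\sum_g(G_g)_p\,x_{\beta,g}\ge0\qquad(1\le\beta\le q,\ 1\le p\le b).\tag{3}$$

There are at most $3n$ constraints. Call the lower bounds and the constraints (3) *homogeneous*, and write them before scaling as $(c^i)^Tx\ge0$, where $x$ collects all $n$ variables. Let $\mathbf 1$ be the all-ones vector. Then $1\le\|c^i\|\le\sqrt n$, and $(c^i)^T\mathbf1=1$ because opposite columns cancel. So $X$ contains the ball of radius $1/(2\sqrt n)$ about $\frac12\mathbf1$, and scaling gives an admissible triple.

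Fix a full perturbation, with slacks $s_i'$. For homogeneous $i$ put $\tilde c^i=\|c^i\|a'^i$ and $\sigma_i(x)=\|c^i\|s_i'(x)$. Then

$$\|\tilde c^i-c^i\|\le\mu,\qquad|\sigma_i(0)|\le\mu,\qquad\tfrac12\le(\tilde c^i)^T\mathbf1\le\tfrac32.\tag{4}$$

**Lemma 7.** *Given a forest $T$, every $v\in R^b$ has a unique representation $v=\sum_{g\in T}\tau_gG_g+r$ with $r$ supported on the roots. Moreover $|\tau_g|\le\|v\|_1$ and $\|r\|_1\le\|v\|_1$.*

*Proof.* For $v=e_p$, substitute $e_p=\pm G_g-\theta e_{p'}$ repeatedly along the path to a root. All coefficients have absolute value at most $1$. Linearity gives existence and the bounds for general $v$. The $b$ vectors used span $R^b$, so the representation is unique. Q.E.D.

Given forests $T_1,\dots,T_q$, call $x_{\beta,g}$ a *forest variable* if $g\in T_\beta$. Let $S$ consist of all homogeneous constraints except the lower bounds of the forest variables.

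**Lemma 8.** *There are forests $T_1,\dots,T_q$ with one root each and a feasible point $x^*$ of the perturbed system with the following properties: every constraint in $S$ has slack at most $b^{-h}$, every upper bound has slack greater than $1/2$, and $\|x^*\|\le12n^{-2}$.*

*Proof.* Give weight $2$ to the lower bound of each $x_{\beta,g}$, weight $q$ to that of each $t_p$, and weight $1$ to the other homogeneous constraints. These weights $w_i$ have sum at most $3n$. Define the *defect* of a family of numbers $(\sigma_i)$, relative to given forests, by

$$E=\sum_{i\in S}w_i|\sigma_i|+\sum_{i\notin S}w_i\max(-\sigma_i,0),$$

where only homogeneous indices occur. Start with $x=0$ and empty forests. By (4), the defect of $(\sigma_i(x))$ is $E_0\le3n\mu$.

Suppose the current defect is $E$ and every forest has an even number of roots. We shall halve the number of roots and reduce the defect to at most $E/b$. We build a correction $z$ in three stages, keeping track of the *predicted slacks* $\sigma_i(x)+(c^i)^Tz$.

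*Stage 1.* Change each variable so that the predicted slack of its lower bound becomes zero, but leave unchanged the forest variables whose slack is positive. This change has $1$-norm at most $E$. Let $v^\beta\in R^b$ be the resulting predicted node slacks in block $\beta$. Each $t_p$ occurs in $q$ node constraints, and $\|G_g\|_1\le2$. The choice of weights therefore gives $\sum_\beta\|v^\beta\|_1\le E$.

*Stage 2.* In each block write $v^\beta=\sum_{g\in T_\beta}\tau_gG_g+r$ by Lemma 7, and subtract $\tau_g$ from $x_{\beta,g}$. The predicted node slacks become $r$.

If the predicted slack of the lower bound of $x_{\beta,g}$ becomes $-\omega<0$, add $\omega$ to both $x_{\beta,g}$ and $x_{\beta,\bar g}$, and replace $g$ by $\bar g$ in $T_\beta$. This leaves the node slacks unchanged, and the net change in these two variables still has $1$-norm $|\tau_g|$. Since $|T_\beta|\le b-2$, the whole stage has $1$-norm at most $(b-2)E$.

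*Stage 3.* Pair the roots within each block. For a pair $p,p'$ with $|r_p|\ge|r_{p'}|$, choose an allowed $\theta$ with

$$|r_{p'}-\theta r_p|\le|r_p|/(2b).$$

Choose the sign of $g=(p,p',\theta,\pm)$ so that $|r_p|G_g=-r_p(e_p+\theta e_{p'})$. Add $g$ to the forest and increase $x_{\beta,g}$ by $|r_p|$. The predicted slacks at $p$ and $p'$ become $0$ and $r_{p'}-\theta r_p$. The new arcs join different trees, so no cycle is created. This stage has $1$-norm at most $E$.

Now $\|z\|_1\le bE$. Relative to the new forests, the predicted slacks have defect at most $E/(2b)$. By (4), each true value $\sigma_i(x+z)$ differs from its prediction by at most $\mu bE$. The true defect is therefore at most

$$E/(2b)+3n\mu bE\le E/b.$$

After $h$ repetitions every forest has one root, the defect satisfies $E_h\le3n\mu b^{-h}$, and $\|x\|\le2bE_0$. Put $x^*=x+2E_h\mathbf1$. By (4), all $\sigma_i(x^*)\ge0$, and for $i\in S$,

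$$s_i'(x^*)\le\sigma_i(x^*)\le4E_h\le b^{-h}.$$

Finally $\|x^*\|\le6n\mu(b+\sqrt n)\le12n^{-2}$. So each upper bound has slack at least $1-\eta-(1+\eta)\|x^*\|>1/2$. Q.E.D.

**Lemma 9.** *Let $S$ be as in Lemma 8, and let $I\supset S$ be any set of homogeneous constraints. Then the cone $C=\{z\mid(\tilde c^i)^Tz\ge0,\ i\in I\}$ satisfies $\nu(C)\ge2^{q/b}$.*

*Proof.* Write $\lambda_i(z)=(\tilde c^i)^Tz$ and $\Lambda=\sum_{i\in S}\lambda_i$. For a vector $z$, let $t\in R^b$ be its $t$-part, and let

$$v^\beta=t+\sum_gz_{\beta,g}G_g\tag{5}$$

be its unperturbed node values in block $\beta$.

We first bound $\|z\|$ on $C$. Put $W=\sum_{i\in S}|(c^i)^Tz|$. By (5),

$$\sum_\beta\Big\|\sum_{g\in T_\beta}z_{\beta,g}G_g\Big\|_1\le2qW.$$

By Lemma 7, the forest variables contribute at most $2qbW$ to $\|z\|_1$. The other variables contribute at most $W$. Hence $\|z\|\le nW$. For $z\in C$, (4) and $|S|\le2n$ give $W\le\Lambda(z)+2n\mu\|z\|$. Since $2n^2\mu\le1/2$,

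$$\|z\|\le2n\Lambda(z)\qquad(z\in C).\tag{6}$$

Some node $\rho$ is the root in a set $J$ of at least $q/b$ blocks. Fix an arc $g_0$ with tail $\rho$ and column $-e_\rho$. It does not belong to $T_\beta$ for $\beta\in J$. We name the following forms.

- $\Theta$ is the $\lambda_i$ of the lower bound of $t_\rho$.
- $P_\beta^0$, for every $\beta$, is the $\lambda_i$ of the node constraint at $\rho$ in block $\beta$.
- $P_\beta^1$, for $\beta\in J$, is the $\lambda_i$ of the lower bound of $x_{\beta,g_0}$.
- $U$ is the sum of all remaining $\lambda_i$ with $i\in S$.

Fix $\beta\in J$, and let $\pi(v)$ be the root coefficient of $v$ in Lemma 7 for the forest $T_\beta$. Then $\pi(e_\rho)=1$, $|\pi(v)|\le\|v\|_1$, and $\pi(G_g)=0$ for $g\in T_\beta$. Applying $\pi$ to (5) gives

$$t_\rho=v_\rho^\beta+z_{\beta,g_0}+\sum_{p\ne\rho}\pi(e_p)(v_p^\beta-t_p)-\sum_{g\notin T_\beta\cup\{g_0\}}\pi(G_g)z_{\beta,g}.$$

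This is a relation among the numbers $(c^i)^Tz$, $i\in S$, with coefficients of absolute value at most $2$. Replacing these numbers by $\lambda_i(z)$ causes an error of at most $4n\mu\|z\|$. By (6),

$$\Theta\le P_\beta^0+P_\beta^1+2U+8n^2\mu\Lambda\quad\text{on }C.\tag{7}$$

For $\varepsilon\in\{0,1\}^J$ define

$$\Phi_\varepsilon=\sum_{\beta\in J}P_\beta^{\varepsilon_\beta}+U+4n^2\mu\Lambda-\tfrac12\Theta.$$

If $\varepsilon\ne\varepsilon'$, apply (7) to a block in which they differ. This gives $\Phi_\varepsilon+\Phi_{\varepsilon'}\ge0$ on $C$.

It remains to show that each $\Phi_\varepsilon$ takes a negative value on $C$. Let $y$ be the vector with $t_\rho=1$, with $y_{\beta,g_0}=1-\varepsilon_\beta$ for $\beta\in J$, and with all other coordinates zero. Exactly $q+1$ of the numbers $(c^i)^Ty$ equal $1$, and the rest vanish. The one corresponding to $\Theta$ equals $1$. Those corresponding to the $P_\beta^{\varepsilon_\beta}$, $\beta\in J$, and to the terms of $U$ vanish.

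Put $z=y+2n^{-3}\mathbf1$. Since $\mu\|y\|\le n^{-3}$, (4) gives

$$0\le\lambda_i(z)-(c^i)^Ty\le4n^{-3}$$

for every homogeneous $i$. Thus $z\in C$, and

$$\Phi_\varepsilon(z)\le8n^{-2}+4n^{-3/2}(q+2)-\tfrac12<0.$$

Lemma 1(iii) now gives $\nu(C)\ge2^{|J|}$. Q.E.D.

**Theorem 3.** *Let $h\ge1$ and $n\ge4\cdot8^h$ be integers. There is an admissible triple in $R^n$, with at most $3n$ constraints and $\eta=n^{-4}$, such that every full perturbation satisfies*

$$\delta_0(A',\alpha')\le2^{-h^2}$$

*and*

$$\log_2N(A',\alpha';\delta)\ge\frac n{2^{4h+3}}\qquad\text{for}\quad2^{-h^2}\le\delta\le\tfrac12.$$

*Proof.* Use the system above and the point $x^*$ of Lemma 8, noting that $b^{-h}=2^{-h^2}$. For $\delta$ in the stated range, $I(x^*,\delta)$ contains $S$ and no upper bound. Since

$$|S|=n+qb-q(b-1)=n+q>n,$$

its normals are dependent. The second assertion follows from Lemma 9 and $q/b\ge n/(8b^4)$. Q.E.D.

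**Remark.** Take $h=\lceil(\log n)^{2/3}\rceil$. This single sequence of examples has $N\ge2^{n^{1-o(1)}}$ throughout $n^{-K}\le\delta\le1/2$, for every fixed $K$ and all large $n$. The exponent $1$ is optimal, because a cone with $3n$ constraints needs at most $2^{3n}+n+1$ vectors. Taking the largest permitted $h$ instead gives $\delta_0\le n^{-(1/9-o(1))\log_2n}$.

## § 5. The Cost of the Algorithm Model

In the algorithm of [1], Step 2 passes to the next step size whenever the locally active normals are dependent. A move has length $\delta_l/\max_i\|a^i\|$. An unsuccessful iteration evaluates $f$ along every vector of the positive basis. By the *extended model* we mean the same algorithm with the rank test removed and with any positive basis of the local cone allowed.

Assume that $1/2\ge\delta_1\ge\delta_2\ge\cdots$. The step sizes may depend on the perturbed constraints, but not on $f$ or the starting point $x_1$. Consider the objectives $f(x)=\|x-\bar x\|^2$ with $\bar x$ feasible. Define the *cost* as the supremum, over feasible $x_1$ and $\bar x$, of the number of evaluations needed to complete at least one iteration and reach $\|x-\bar x\|\le\frac12\|x_1-\bar x\|$.

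**Corollary.** *Under these assumptions, each of the following holds for suitable admissible triples.*

(i) *For $n\ge3$, $m\ge6n$ and $\eta\le\eta_0$, the algorithm of [1] costs at least $(m/(2n))^\kappa/(160\eta)$ after every shift.*

(ii) *For $m=6n$ and $\eta=1/108$, the extended model costs $\exp(\Omega(\sqrt{n\log n}))$ after every shift.*

(iii) *For $m\le3n$ and $\eta=n^{-4}$, both versions cost $n^{\Omega(\log n)}$ after every full perturbation.*

*Proof.* Use, respectively, Theorem 1(ii), Theorem 2(ii) with $q=\lfloor\sqrt{n/\log n}\rfloor$, and Theorem 3 with $h=\lfloor\frac15\log_2n\rfloor$. Start at the point $x^*$ constructed in the proof. In (i), let $\delta^*$ be the upper bound on $\delta_0$. In (ii) and (iii), let it be the lower end of the range of $\delta$.

There is a feasible $\bar x$ at distance at least $1/10$ from $x^*$. Indeed, in the first two examples the shifted polytope contains a ball of radius $1/10$, and in the third $\frac12\mathbf1$ remains feasible.

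Suppose that $\delta_1<\delta^*$, or that the rank test is used in (i) or (iii). Then every move is made at a step size below $\delta^*$, and so has length less than $2\delta^*$. Halving the distance to $\bar x$ takes at least $1/(40\delta^*)$ moves.

In the remaining case the extended model is used with $\delta_1\ge\delta^*$. Take $\bar x=x^*$. The first iteration is unsuccessful, so it evaluates an entire positive basis at $x^*$. The theorems give the stated bound in each case. Q.E.D.

**Remark.** The corollary concerns methods that positively span the local cone and tie the step length to the activity tolerance. It is not a bound for all derivative-free methods. Our perturbations also do not introduce new constraints or variables.

Two quantitative gaps remain. Theorem 1 determines the exponent of $m$ in every fixed dimension $n\ge3$, but not the logarithmic factor. For full perturbations with $m\le3n$ and $\eta=n^{-4}$, Lemma 5 with $q=1$ and Theorem 3 place the worst-case best radius between $2^{-O(n)}$ and $n^{-\Omega(\log n)}$. We have not determined its order.
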